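# (Nearly) Optimal Conversion of Stochastic Privacy into Approximate Differential Privacy for Multi-Arm Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Private stochastic bandit algorithms assume i.i.d. rewards for their regret guarantees, but protect users on worst-case data. We determine how much this asymmetry can cost. Call an algorithm *stochastically private* if it protects each user whenever the other users are i.i.d. from some arbitrary distribution. Consider finite sets of arms and rewards, horizon $T$, constant $\epsilon\le1$, and polynomially small $\delta\le T^{-2}$. We show that, on any class of instances, an $(\epsilon,\delta)$-stochastically private algorithm with a regret bound $R\ge1$ yields an $(\epsilon,\delta)$-differentially private algorithm with regret $\tilde O(RT^{2/3})$. For every $1\le R\le T^{1/3}$ we construct a class on which this is optimal up to logarithms. Behind this is a tight bound on pulls: with $k$ arms, $n$ stochastically private pulls are worth $\tilde\Theta(\min\{k,n\}\,n^2)$ differentially private pulls in the worst case. For $\delta=0$ we prove the smaller upper bounds $\tilde O(R\sqrt T)$ and $O(n^2)$, and show that the two notions have the same optimal asymptotic regret on Bernoulli arms. The conversions need not be computationally efficient.

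## 1 INTRODUCTION

In a bandit problem, a learner serves a stream of users. For each user it picks one of $k$ arms and sees only the reward of that arm. In the stochastic version, the rewards of each arm are independent draws from an unknown distribution. Later choices depend on earlier rewards, so they can reveal information about earlier users.

Mishra and Thakurta [16] began the study of differential privacy in this setting. They insisted that the stochastic assumption be used for regret and never for privacy, because real data may violate it. Later work kept this convention and obtained the optimal order of regret [19] and, for Bernoulli arms, the optimal constant [1]. We ask what the convention itself costs. *How much better could a learner do if its privacy guarantee could also rely on i.i.d. users?*

Privacy notions that use the randomness of the data have a long history [2, 5, 13]. We study a conservative one. The protected user is arbitrary, the other users are i.i.d., and the guarantee must hold for every distribution of those users. If the other users were merely independent, point masses would give back differential privacy. So the only thing assumed beyond independence is that they share a distribution.

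Known reductions for non-interactive algorithms suggest a quadratic answer. Differential privacy, perfect generalization and replicability can be converted into one another with roughly quadratic overhead in samples [7, 8, 11]. In robust statistics, adversaries that alter the distribution and adversaries that alter the sample are also polynomially equivalent [6]. These results concern algorithms that are handed their data. A bandit algorithm chooses in public which data to collect, and we show that the answer then becomes cubic.

**Practical motivation.** Consider an advertising platform that evaluates a policy by planting a test user in simulated i.i.d. traffic and trying to detect that user's clicks. Even if it tries every traffic distribution and every detector, it has only established stochastic privacy. Our results say what such a policy is worth to a platform that wants a worst-case guarantee.

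### 1.1 Our Contributions

Arms and rewards range over finite sets. In the first three items $\epsilon\in(0,1]$ is a constant. In the first two, $\delta$ may be any sufficiently small inverse polynomial. Section 2.3 gives the exact ranges.

- ***A general conversion [Section 3].*** Any stochastically private algorithm with $n$ pulls can be simulated, with differential privacy, using $\tilde O(\min\{k,n\}n^2)$ pulls. A regret bound $R\ge1$ becomes $\tilde O(RT^{2/3})$. The main tool is a private online sampler that aggregates polylogarithmically many sequential distributions. It is private even if the input algorithm is not.
- ***Matching lower bounds [Section 4].*** Both bounds are optimal up to logarithms, against all differentially private algorithms. In particular, on some class stochastic privacy allows regret $\tilde O(T^{1/3})$ while differential privacy forces regret $T/3$. The hard classes are artificial. They depend on the horizon, use very precise rewards, and in the case of regret have exponentially many arms.
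- ***Pure privacy [Section 5.1].*** For $\delta=0$, $O(n^2)$ pulls suffice for any number of arms, and regret $R\ge1$ becomes $\tilde O(R\sqrt T)$. We do not know whether these two bounds are tight.
- ***Bernoulli arms [Section 5.2].*** For $\delta=0$, the lower bound of [1] holds under stochastic privacy alone. For Bernoulli arms with means in $(0,1)$, the convention of [16] therefore costs nothing in the leading constant.

## 2 BACKGROUND AND PROBLEM DEFINITION

### 2.1 Background on Differential Privacy

Let $\mathcal C$ be a set of $k$ arms and let $\mathcal X\subset[0,1]$ be finite. A *record* is a function $f:\mathcal C\to\mathcal X$, and a data set is a sequence of records. In round $t$, an algorithm pulls $a_t$ and sees $f_t(a_t)$. After its last round it gives an answer from a finite set, which may be trivial. The *transcript* consists of the pulls followed by the answer.

**Definition 1** (Differential privacy [9, 10])**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if, for all data sets $\mathcal D,\mathcal D'$ differing in one record and all sets $E$ of transcripts,
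$$\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta .$$

**Laplace mechanism and sparse vector.** Adding $\mathsf{Lap}(1/\epsilon)$ to a query of sensitivity one is $(\epsilon,0)$-differentially private [9]. The procedure $\mathsf{AboveThreshold}$ adds $\mathsf{Lap}(4/\epsilon)$ to a threshold once and adds fresh $\mathsf{Lap}(8/\epsilon)$ noise to each query. It halts when a noisy query reaches the noisy threshold. For queries of sensitivity one, its sequence of decisions is $(\epsilon/2,0)$-differentially private [10, Theorem 3.23].

**Probabilistic tools.** We write $H^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. Then $H$ is a metric, $H^2$ is convex, and $H^2/2\le \mathrm{TV}\le H$. Let $g$ be a function of independent variables. The Efron–Stein inequality says that $2\,\mathrm{Var}(g)\le\sum_i\mathbb E(g-g^{(i)})^2$, where $g^{(i)}$ has variable $i$ resampled. If variable $i$ can change $g$ by at most $c_i$, McDiarmid's bound says that $\ln\mathbb E e^g\le\mathbb Eg+\sum_ic_i^2/8$.

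### 2.2 Background on Stochastic Privacy

For a distribution $P$ on records, let $L_P$ be the law of the transcript on i.i.d. records from $P$. Let $L_P^{t,f}$ be its law when record $t$ is replaced by the fixed record $f$. Only one coordinate of each record is read. Hence these laws depend on $P$ only through its marginals $\nu=(\nu_a)_{a\in\mathcal C}$, which we call an *instance*, and we also write $L_\nu$. For a string $v$, let $L_\nu(v)$ be the probability that the transcript begins with $v$. The conditional law $L_\nu(\cdot\mid v)$ of the next symbol depends only on those $\nu_a$ for which $a$ occurs in $v$.

**Definition 2** (Stochastic privacy)**.** An algorithm is $(\epsilon,\delta)$-stochastically private if, for all $P,t,f,f'$ and $E$,
$$L_P^{t,f}(E)\le e^\epsilon L_P^{t,f'}(E)+\delta .$$

Differential privacy implies stochastic privacy by averaging. Put $\kappa=e^\epsilon-1$.

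**Lemma 3.** *Consider an $(\epsilon,\delta)$-stochastically private algorithm with $n$ rounds.*

*(a) If $\mathrm{TV}(P,P')\le\tau$, then $L_P(E)\le e^{\kappa n\tau}(L_{P'}(E)+n\tau\delta)$.*

*(b) If $\delta=0$, the instances $\nu,\nu'$ differ only at arm $a$, and $a$ occurs $b$ times in $v$, then $L_\nu(v)\le e^{\kappa b\,\mathrm{TV}(\nu_a,\nu'_a)}L_{\nu'}(v)$.*

*Proof.* Let $P_s=P'+s(P-P')$ and $F(s)=L_{P_s}(E)$. Then
$$F'(s)=\sum_t\sum_f(P-P')(f)\,L_{P_s}^{t,f}(E).$$
The minimum of $L_{P_s}^{t,f}(E)$ over $f$ is at most $F(s)$. By privacy, the maximum exceeds the minimum by at most $\kappa F(s)+\delta$. Thus $F'\le n\tau(\kappa F+\delta)$, and integration gives (a). For (b), let $E$ be the event of beginning with $v$. Only the $b$ rounds in which $v$ pulls $a$ contribute to $F'$. □

### 2.3 Problem Definition

Let $\mu_a$ be the mean of $\nu_a$, let $\mu^*=\max_a\mu_a$, and let $\Delta_a=\mu^*-\mu_a$ be the *gap* of $a$. The regret is $\mathbb E\sum_{t\le T}\Delta_{a_t}$. The regret on a class of instances is the supremum over the class. The class restricts only the utility requirement: Definition 2 must hold for every $P$.

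Except in Section 5.2, fix $\epsilon\in(0,1]$. Constants may depend on $\epsilon$, and $n$ and $T$ are sufficiently large. For $\delta>0$ put $\lambda=\ln(1/\delta)$. The notation $\tilde O,\tilde\Omega$ hides fixed powers of $\lambda$, or of $\ln T$ when $\delta=0$.

**Theorem 4** (Regret)**.** *Let $\exp(-T^{1/1000})\le\delta\le T^{-2}$ and $R\ge1$.*

*(a) If an $(\epsilon,\delta)$-stochastically private algorithm has regret at most $R$ on a class, then some $(\epsilon,\delta)$-differentially private algorithm has regret $\tilde O(RT^{2/3})$ on that class.*

*(b) If $R\le T^{1/3}$, there is a class satisfying the hypothesis of (a) on which every $(\epsilon,\delta)$-differentially private algorithm has regret $\tilde\Omega(RT^{2/3})$.*

**Theorem 5** (Pulls)**.** *Let $\exp(-n^{1/100})\le\delta\le n^{-4}$ and $k\ge1$.*

*(a) For every $(\epsilon,\delta)$-stochastically private algorithm with $n$ rounds and $k$ arms, there is an $(\epsilon,\delta)$-differentially private algorithm with $O(\min\{k,n\}n^2\lambda^{11})$ rounds such that, on every instance, the laws of their answers are within total variation $O(1/\lambda)$.*

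*(b) There is a $k$-armed task that an $(\epsilon,\delta)$-stochastically private algorithm solves in $n$ rounds with probability at least $0.9$ on each of its instances. Every $(\epsilon,\delta)$-differentially private algorithm that succeeds with probability $0.6$ on each instance needs $\Omega(\min\{k,n\}n^2/\lambda^7)$ rounds.*

## 3 PRIVATE SIMULATION

Let $\mathcal A$ be the given algorithm, with $n$ and $\delta$ as in Theorem 5. A natural plan is to collect a large pool of rewards when $\mathcal A$ first requests an arm, and to answer its pulls by resampling from that pool. Definition 2 does not justify this plan. On worst-case data, the pool of an arm depends on when it is requested, so no fixed instance describes the execution.

We instead keep several independent families of pools. Each family predicts the next move of $\mathcal A$, and we aggregate the predictions.

**Background on private aggregation.** The outline is that of subsample-and-aggregate [17]. Monitoring an ensemble with sparse vector appears in [3], and charging for disagreement between next-symbol distributions appears in [12]. Here the predictions differ slightly at every step, and we must pay only for their total squared Hellinger distance.

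### 3.1 Private Simulation: Algorithm and Analysis

Set
$$\gamma=\frac{\epsilon}{28\lambda},\qquad b=\lceil 3\lambda/\gamma\rceil,\qquad J=8b,\qquad M=\lceil n^2J^3/\gamma^3\rceil .$$
Then $JM=O(n^2\lambda^{11})$. Let $w$ be the probability vector with $w_i\propto e^{-\gamma|i-4b|}$ for $3b\le i\le5b$, and $w_i=0$ otherwise. Since $e^{-\gamma b}\le\delta^3$,
$$w_{i-1}\le e^\gamma w_i+\delta^3\quad\text{for all } i. \tag{1}$$
We write $v'\preceq v$ if $v'$ is a prefix of $v$, possibly empty or equal to $v$.

**Algorithm 1: Private Simulation**

Start with the empty string $v$, and start $\mathsf{AboveThreshold}$ with threshold $b$. Repeat $n+1$ times:

1. For $j\in[J]$, let $q_j(\cdot\mid v)=L_{\hat\nu_j}(\cdot\mid v)$. Here $\hat\nu_j$ consists of the empirical distributions of the pools of family $j$. Use the uniform law if the conditional law is undefined.
2. For $I\subseteq[J]$, let $D_I(v)=\sum_{v'\preceq v}\sum_{i,j\in I}H^2(q_i(\cdot\mid v'),q_j(\cdot\mid v'))$. Give $\mathsf{AboveThreshold}$ the query
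$$\mathsf{Score}(v)=J-\max\{|I|:D_I(v)\le\gamma^2\}.$$
Abort if it halts.
3. Let $q_{(i)}(a)$ be the $i$-th smallest of $q_1(a\mid v),\dots,q_J(a\mid v)$, and let $G(a)=\sum_iw_iq_{(i)}(a)$. Draw a symbol from $p(\cdot\mid v)\propto G$, or uniformly if $G=0$. Append it to $v$.
4. In the first $n$ steps, the symbol is an arm $a$. Pull it for a block of $JM$ rounds. If $a$ is new, the $j$-th group of $M$ rewards becomes its pool in family $j$. Otherwise discard the block. In the last step, give the symbol as the answer.

After an abort, the algorithm pulls a fixed arm and gives a fixed answer. For Theorem 5(a) we omit the discarded blocks, which leaves at most $\min\{k,n\}JM$ pulls. In both versions, the index of a round determines the only family that can use its record.

#### 3.1.1 Privacy Analysis

**Theorem 6** (Privacy guarantee)**.** *For every algorithm $\mathcal A$, the string emitted by Algorithm 1 is $(\epsilon,\delta)$-differentially private. Hence so is its transcript.*

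**Lemma 7.** *At a given string, suppose that $|I|\ge6b$ and $d=\sum_{i,j\in I}H^2(q_i,q_j)<1$. Then $\big|\|\sqrt G\|_2-1\big|\le\sqrt d$, and $H^2(p,q_i)\le4d$ for each $i\in I$.*

*Proof.* At most $2b$ indices lie outside $I$. So every order statistic used by $w$ lies between $\min_{j\in I}q_j(a)$ and $\max_{j\in I}q_j(a)$, and so does $G(a)$. Hence $\|\sqrt G-\sqrt{q_i}\|_2\le\sqrt d$. Since $\sqrt{q_i}$ is a unit vector, the first claim follows. Normalizing $\sqrt G$ moves it by at most a further $\sqrt d$, which gives the second. □

*Proof of Theorem 6.* Fix neighboring data sets, and use primes for the second. There is an index $j^*$ such that $q_j=q'_j$ at all strings whenever $j\ne j^*$. Deleting $j^*$ from a set $I$ shows that $\mathsf{Score}$ has sensitivity one.

The probability of emitting exactly $u$ is $p(u)A(u)$. Here $p(u)=\prod_tp(u_t\mid u_{<t})$, and $A(u)$ is the probability that $\mathsf{AboveThreshold}$ makes the required decisions on the queries determined by $u$. We have $A(u)\le e^{\epsilon/2}A'(u)$. It therefore suffices to show that $p(u)\le e^{\epsilon/2}p'(u)$ with probability at least $1-\delta$ on the first data set.

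*Safe strings.* Call $v$ *safe* if $\mathsf{Score}(v)<2b$ on the first data set. Drawing a symbol at an unsafe string requires some Laplace variable to have magnitude at least $b/2$. This has probability at most $(n+2)e^{-\epsilon b/16}\le\delta/3$.

For a safe $v$, there is $I\not\ni j^*$ with $|I|\ge6b$ and $D_I(v)\le\gamma^2$. Apply Lemma 7 with this $I$ to both data sets at every prefix of $v$. We obtain
$$\sum_{v'\preceq v}H^2(p(\cdot\mid v'),p'(\cdot\mid v'))\le16\gamma^2. \tag{2}$$
Also, the total masses of $G$ and $G'$ at $v$ lie in $[(1-\gamma)^2,(1+\gamma)^2]$, so their ratio is at most $e^{5\gamma}$.

*Large one-step ratios are rare.* Changing one entry of a list gives $q_{(i)}(a)\le q'_{(i+1)}(a)$. By (1),
$$G(a)\le e^\gamma G'(a)+\delta^3\sum_jq'_j(a).$$
At a safe string, let $\Gamma=\{a:p(a)\le e^{7\gamma}p'(a)\}$. Outside $\Gamma$ we have $G>e^{2\gamma}G'$, and hence $(1-e^{-\gamma})G\le\delta^3\sum_jq'_j$. Thus $p(\Gamma^c)\le4J\delta^3/\gamma$. Summed over $n+1$ steps, this is at most $\delta/3$.

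*Accumulating the other ratios.* Let $\theta=1/(7\gamma)$. For $0\le x\le e^{1/\theta}$, Taylor's theorem gives
$$x^{\theta+1}\le1+(\theta+1)(x-1)+20\theta^2(\sqrt x-1)^2 .$$
Substitute $x=p(a)/p'(a)$, multiply by $p'(a)$, and sum over $\Gamma$. Since $p>p'$ outside $\Gamma$, we have $p(\Gamma)\le p'(\Gamma)$. Therefore
$$\sum_{a\in\Gamma}p(a)\big(p(a)/p'(a)\big)^\theta\le1+20\theta^2H^2(p,p').$$
Along a string drawn from $p$, consider
$$\left(\frac{p(u_{\le t})}{p'(u_{\le t})}\right)^\theta\exp\Big(-20\theta^2\sum_{v\preceq u_{<t}}H^2(p(\cdot\mid v),p'(\cdot\mid v))\Big).$$
Set it to zero once a symbol is drawn at an unsafe string or outside $\Gamma$. This is a nonnegative supermartingale starting at one. Until it is set to zero, (2) shows that the exponential factor is at least $e^{-7}$. By the maximal inequality, the likelihood ratio exceeds $e^{\epsilon/2}$ during that time with probability at most $e^{7-\theta\epsilon/2}=e^7\delta^2\le\delta/3$. The three exceptional probabilities sum to at most $\delta$. □

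#### 3.1.2 Utility Analysis

**Theorem 8** (Utility guarantee)**.** *If $\mathcal A$ is $(\epsilon,\delta)$-stochastically private, then on every instance $\nu$ the string emitted by Algorithm 1 has law within total variation $O(\gamma)$ of $L_\nu$.*

Theorems 6 and 8 give Theorem 5(a). The first lemma below is an analogue of the implication from privacy to perfect generalization [7, 8, 11]. The second is a standard kind of estimate for Hellinger processes [14].

**Lemma 9.** *If $\hat P$ is the empirical distribution of $M$ i.i.d. records with marginals $\nu$, then $\mathbb E H^2(L_{\hat P},L_\nu)=O(n^2/M)$.*

*Proof.* Suppose two laws $Q,Q'$ satisfy the $(\alpha,\delta_1)$ privacy inequality in both directions, with $\alpha\le1$. Where $Q\ge Q'$,
$$(\sqrt Q-\sqrt{Q'})^2\le2(Q-e^\alpha Q')_++2(e^{\alpha/2}-1)^2Q'.$$
The symmetric bound holds elsewhere, so $H^2(Q,Q')=O(\alpha^2+\delta_1)$.

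By Lemma 3(a), resampling one of the $M$ records therefore changes $L_{\hat P}$ by $O(n^2/M^2+n\delta/M)$ in $H^2$. Apply Efron–Stein to $\sqrt{L_{\hat P}(u)}$ and sum over transcripts $u$. For an independent copy $\hat P'$, this gives
$$\mathbb EH^2(L_{\hat P},L_{\hat P'})=O(n^2/M+n\delta)=O(n^2/M).$$
By convexity, the same bound holds with $\bar L=\mathbb EL_{\hat P'}$ in place of $L_{\hat P'}$. Finally, $n$ draws from the pool are i.i.d. records unless an index repeats. Hence $H^2(\bar L,L_\nu)\le2\,\mathrm{TV}(\bar L,L_\nu)\le n^2/M$. □

**Lemma 10.** *Let $Q,L$ be laws on strings of a fixed length, and draw $U\sim L$. Let $S$ be the sum of the squared Hellinger distances between their next-symbol laws along $U$. Then $\Pr[S>x]\le6H^2(Q,L)/x$ for $0<x\le1$.*

*Proof.* Let $Z=\sqrt{Q(U)/L(U)}$. For any two distributions, $\sum\sqrt{pq}=1-H^2(p,q)/2\le e^{-H^2(p,q)/2}$. Applying this at each step gives $\mathbb E[Ze^{S/2}]\le1$. Since $\mathbb EZ=1-H^2(Q,L)/2$, we get $\mathbb E[ZS]\le H^2(Q,L)$. Also $\Pr[Z<1/2]\le4\mathbb E(Z-1)^2\le4H^2(Q,L)$. Markov's inequality on $\{Z\ge1/2\}$ completes the proof. □

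*Proof of Theorem 8.* On i.i.d. data we may draw all pools in advance and reveal them when needed. Let $q_0(\cdot\mid v)=L_\nu(\cdot\mid v)$ and $x=\gamma^2/(4J^2)$. Call $v$ *regular* if
$$\sum_{v'\preceq v}H^2(q_j(\cdot\mid v'),q_0(\cdot\mid v'))\le x\quad\text{for all } j\in[J].$$
By Lemmas 9 and 10, a string drawn from $L_\nu$ independently of the pools meets an irregular prefix with probability $O(Jn^2/(xM))=O(\gamma)$.

At a regular $v$ we have $D_{[J]}(v)\le4J^2x=\gamma^2$, so $\mathsf{Score}(v)=0$. Given the pools, let $\tilde p$ use $p$ at regular strings and $q_0$ at the others. By Lemma 7, along every path the sum of $H^2(\tilde p,q_0)$ is at most $8\gamma^2+2x\le9\gamma^2$. Backward induction on the length gives $\sum_u\sqrt{\tilde p(u)L_\nu(u)}\ge1-9\gamma^2/2$. Thus $\mathrm{TV}(\tilde p,L_\nu)\le3\gamma$.

In particular, $\tilde p$ also meets an irregular prefix with probability $O(\gamma)$. Algorithm 1 can be coupled to agree with $\tilde p$ unless this happens or $\mathsf{AboveThreshold}$ halts on a zero query. The latter has probability at most $\delta/3$. □

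#### 3.1.3 Regret Analysis

A simulation that fails with probability $O(\gamma)$ could incur regret of order $\gamma T$. We avoid this by racing several simulations.

*Proof of Theorem 4(a).* Let $K=\lceil\log_2T\rceil$. Let $n$ be the largest integer with $Kn(JM+n)\le T$, so that $n=\tilde\Omega(T^{1/3})$. The conditions on $n$ and $\delta$ in Theorem 5 hold. The first $n$ rounds of $\mathcal A$ are stochastically private and have regret at most $R$. Start $K$ independent runs of Algorithm 1 on this truncated algorithm.

In each of $n$ steps, every run owns a fixed slot of $JM+n$ rounds. First each live run proposes its next arm, or dies by aborting. A live run spends its slot on its proposal. It uses the last $n$ rewards to estimate the mean of that arm, adding $\mathsf{Lap}(1/(\epsilon n))$ to their average. The slots of dead runs are spent on a live run's proposal, and their rewards are ignored.

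After each step, kill every run whose sum of estimates trails the best live run by more than $4R+2\lambda$. After step $n$, choose a surviving run and commit to a uniformly random one of its $n$ proposals. If all runs die, pull a fixed arm.

*Privacy.* On a fixed data set, define each run and its estimates as if it were never killed. A record is used by at most one run or one estimate. Theorem 6 and the Laplace mechanism make the collection of all strings and estimates $(\epsilon,\delta)$-differentially private. The actual pulls are a post-processing of this collection.

*Regret.* Call a run *good* if it never aborts and its proposals have total gap at most $4R$. By Markov's inequality and Theorem 8, each run is good with probability at least $1/2$, independently. So a good run exists with probability at least $1-1/T$.

A partial sum of estimates has sampling error above $\lambda/2$ with probability at most $2e^{-\lambda^2/2}$, by Hoeffding's inequality. Its Laplace error exceeds $\lambda/2$ with probability at most $2^ne^{-\epsilon n\lambda/4}$. So all partial sums are accurate to within $\lambda$ with probability at least $1-1/T$.

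On these events, a good run is never killed. Any run that survives a comparison has total gap at most $8R+4\lambda$ so far. Each run's proposals while alive therefore have total gap at most $8R+4\lambda+1$. The regret is at most
$$K^2(JM+n)(8R+4\lambda+1)+\frac Tn(8R+4\lambda)+2=\tilde O(RT^{2/3}).\qquad\square$$

## 4 MATCHING LOWER BOUNDS

The advantage of stochastic privacy comes from spot checks. With $n$ pulls on a few random arms, a learner can check that *almost every* arm is spread over about $n^2$ values. It can then pull each arm only a few times and release a hash of the results. The values it never saw hide the ones it did. A differentially private learner has no such cover, and must collect about $n^2$ values per arm. We attach a secret bit to each hash value so that the learner cannot simply invent one.

**Background on the ingredients.** We use a coincidence count as in uniformity testing [18], additive secret sharing over a family of tuples [4], and a supersample argument in the style of [20].

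### 4.1 The Construction

Let $n,\delta$ be as in Theorem 5, so that $n\le e^{\lambda/4}$. Put $g=\lceil200/\epsilon\rceil$. We may assume $k\le n/(4g)$, by letting any further arms always pay zero. We call these $k$ arms *probes*. Let $c_0\in(0,1]$ be the absolute constant of Lemma 13 below, and set
$$n_1=\lceil2\lambda^2\rceil,\quad n_2=\Big\lfloor\frac n{2n_1}\Big\rfloor,\quad \rho=\frac{c_0\epsilon n_2^2}{3\lambda},\quad r=\Big\lfloor\frac\rho{3000}\Big\rfloor,\quad m=k\Big\lceil\frac{3\lambda}k\Big\rceil,\quad Y=r^m,$$
$$\Lambda=n^8,\quad q=\lceil30\lambda\rceil,\quad d=\lceil\log_2r\rceil+1,\quad C=1000qd,\quad N=\Big\lfloor\frac{kr}{6C}\Big\rfloor .$$
Then $n_2^{3/2}\le\rho\le n^2$, $\ gm\le n/2$, $\ CN\le n^3$, and $N=\Omega(kn^2/\lambda^7)$. Assign each coordinate $i\in[m]$ to a probe $a(i)$, with $m/k$ coordinates per probe. Elements of $[\Lambda]$ are *labels*.

For a distribution $p$ on labels, let $\bar p$ round each mass up to a multiple of $1/(\Lambda m)$. For distributions $p_1,\dots,p_m$, write $\bar p(z)=\prod_i\bar p_i(z_i)$.

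Suppose each probe has an array of labels with $N$ rows and $C$ columns. Call $z\in[\Lambda]^m$ *available* if each $z_i$ occurs in some row $t_i$ of array $a(i)$, with $\sum_it_i\le mN/k$.

**Lemma 11.** *There is $h:[\Lambda]^m\to[Y]$ with the following properties.*

*(i) For all $p_1,\dots,p_m$ and $y$, the sum of $\bar p(z)$ over those $z$ with $h(z)=y$ and $\bar p(z)\le(3r)^{-m}$ is at most $10/Y$.*

*(ii) If the arrays have independent uniform entries, then with probability $1-o(1)$ every $y$ has fewer than $d$ available preimages.*

*Proof.* Choose $h$ uniformly at random, and put $\tau=(3r)^{-m}$. The sum $X$ in (i) has independent terms in $[0,\tau]$ and mean at most $(1+1/m)^m/Y\le e/Y$. Since $1/(Y\tau)=3^m$, we have $\mathbb Ee^{X/\tau}\le\exp(5\cdot3^m)$. Hence $\Pr[X>10/Y]\le\exp(-5\cdot3^m)$. The number of choices of rounded distributions and $y$ is at most $(\Lambda m+1)^{\Lambda m}Y=\exp(O(n^9\ln n))$, whereas $3^m\ge n^{12}$. So (i) fails with probability $o(1)$.

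The number of available tuples is at most $C^m\binom{mN/k}{m}\le(eCN/k)^m\le(r/2)^m$. Over $h$ and the arrays, some $y$ has $d$ available preimages with probability at most $Y2^{-md}\le2^{-m}$. By Markov's inequality, for at least half of all $h$ the probability over the arrays is at most $2^{1-m}$. □

Fix such an $h$. An instance is indexed by $\omega=(s,\sigma)$. It consists of secret bits $s_y$ for $y\in[Y]$ and share bits $\sigma(z,i)$ for $z\in[\Lambda]^m$, $i\in[m]$, subject to
$$\sigma(z,1)\oplus\dots\oplus\sigma(z,m)=s_{h(z)}.$$
A pull of probe $a$ returns a uniform label $\ell$, together with every $\sigma(z,i)$ for which $a(i)=a$ and $z_i=\ell$. Encode the possible pairs of a label and a share string by distinct numbers in $[0,1/2]$. Let $\mathcal X$ consist of these numbers together with $0$ and $1$. A number that is not a code is decoded as a fixed default pair. **The task** is to output any pair $(y,s_y)$.

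### 4.2 Spot Checking: Algorithm and Analysis

**Algorithm 2: Spot Checking**

1. Repeat $n_1$ times: choose a uniform probe, pull it $n_2$ times, and let $V$ be $n_2$ minus the number of distinct labels seen. The check passes if $V+\mathsf{Lap}(1/\epsilon)\le\lambda/\epsilon$.
2. Collect $g$ groups of rewards, each by pulling $a(1),\dots,a(m)$.
3. If all checks passed, do the following with probability $0.9$. Choose a uniform group, with labels $z$, and output $h(z)$ and the XOR of the group's $m$ shares for $z$. In all other cases, output a uniform element of $[Y]\times\{0,1\}$.

This takes at most $n$ rounds. On any instance $\omega$, no label repeats and all checks pass with probability $1-o(1)$. So the answer is correct with probability $0.95-o(1)\ge0.9$.

#### 4.2.1 Privacy Analysis

**Theorem 12** (Privacy guarantee)**.** *Algorithm 2 is $(\epsilon,\delta)$-stochastically private.*

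Call a distribution $p$ on labels *flat* if $\sum_\ell p(\ell)\min\{p(\ell),1/n_2\}\le1/\rho$.

**Lemma 13.** *For a suitable absolute constant $c_0$, a probe whose label distribution is not flat passes a check with probability at most $\delta^2$. If $p$ is flat, then $\mathbb E_{\ell\sim p}\sqrt{\rho\bar p(\ell)}\le3$.*

*Proof.* Let $N_\ell$ count the occurrences of $\ell$, so that $V=\sum_\ell(N_\ell-1)_+$. Multinomial counts are negatively associated [15]. In particular, the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations. Hence $\mathbb Ee^{-V}\le\prod_\ell\mathbb Ee^{-(N_\ell-1)_+}$.

Put $x=n_2p(\ell)$. If $x\ge4$, the factor for $\ell$ is at most $e^{1-(1-1/e)x}\le e^{-x/3}$. If $x<4$, it is at most $1-(1-1/e)\Pr[N_\ell=2]\le1-\Omega(x^2)$. So each factor is at most $e^{-c_0x\min\{x,1\}}$ for an absolute $c_0$. For a distribution that is not flat,
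$$\Pr[\text{pass}]\le\mathbb Ee^{\lambda-\epsilon V}\le e^\lambda(\mathbb Ee^{-V})^\epsilon\le e^{\lambda-c_0\epsilon n_2^2/\rho}=\delta^2 .$$

Now let $p$ be flat. By Cauchy–Schwarz, labels of mass at most $1/n_2$ contribute at most one to $\mathbb E\sqrt{\rho p(\ell)}$. The other labels have total mass at most $n_2/\rho$, so they contribute at most $\sqrt\rho\,(n_2/\rho)^{3/2}\le1$. Rounding adds at most $\sqrt{\rho/(\Lambda m)}\le1$. □

*Proof of Theorem 12.* Fix any instance $\nu$, a round $t$, and records $f,f'$. If $t$ belongs to a check, privacy follows from the Laplace mechanism, because $V$ has sensitivity one.

Otherwise $t$ belongs to a group. Let $\mathbf c$ be the list of checked probes, and let $\pi(\mathbf c)$ be the conditional probability that all checks pass. For a set $E$ of transcripts, let $E_{\mathbf c}$ be the set of answers that put the transcript in $E$. Let $Q_f$ be the law of the pair computed from the group containing $t$ when its record is $f$. Let $\mathsf U$ be the uniform law on answers. The record matters only if its group is used, so
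$$L_\nu^{t,f}(E)-L_\nu^{t,f'}(E)\le\frac1g\,\mathbb E_{\mathbf c}[\pi(\mathbf c)Q_f(E_{\mathbf c})],\qquad L_\nu^{t,f'}(E)\ge0.1\,\mathbb E_{\mathbf c}\mathsf U(E_{\mathbf c}). \tag{3}$$

Suppose more than $k/\lambda$ probes are not flat. Then $\mathbb E\pi(\mathbf c)\le(1-1/\lambda)^{n_1}+\delta^2\le\delta$, and we are done.

Otherwise, the labels $z_i$ of this group are independent, with laws $p_i$. Counting the fixed record, at most $m/\lambda+1\le2m/\lambda$ of these laws are not flat. For them we use $\sqrt{\rho\bar p_i}\le n\le e^{\lambda/4}$. Lemma 13 then gives $\mathbb E\sqrt{\rho^m\bar p(z)}\le3^me^{m/2}\le5^m$. As $\rho/(3r)\ge1000$,
$$\Pr[\bar p(z)>(3r)^{-m}]\le(5/\sqrt{1000})^m\le\delta .$$
Lemma 11(i) now gives $Q_f(E_{\mathbf c})\le\delta+10|E_{\mathbf c}|/Y=\delta+20\,\mathsf U(E_{\mathbf c})$, whatever the shares are. By (3), the difference is at most $\delta+(200/g)L_\nu^{t,f'}(E)\le\delta+\epsilon L_\nu^{t,f'}(E)$. □

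#### 4.2.2 Limits of Differentially Private Algorithms

In this subsection an algorithm has access to the probes and to any number of arms that always pay zero. Call $y$ *known* if, for some $z\in h^{-1}(y)$, every label $z_i$ has been observed on probe $a(i)$.

**Lemma 14.** *Let $\omega$ be uniform. At any round, conditionally on the algorithm's coins and observations, the bits $s_y$ with $y$ not known are independent and uniform.*

*Proof.* Fix the coins, labels and observations, and take an unknown $y$. Each $z\in h^{-1}(y)$ has a share that has not been observed. Flip $s_y$ and the first such share of every such $z$. This is a bijection on the values of $\omega$ consistent with the observations, and it changes no other secret. □

**Lemma 15.** *Fix $\omega$ and an $(\epsilon,\delta)$-differentially private algorithm with at most $N$ rounds. Let $\Psi$ map transcripts to subsets of $[Y]$ of size at most $q$. The map may depend on $\omega$. Then the probability that $\Psi$ contains a value known at the end is at most $0.01$.*

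*Proof.* Generate record $t$ by drawing $C$ i.i.d. candidate records and selecting one with a uniform index $b_t$. Let $\Theta$ be the table of all candidates.

When probe $a$ is pulled in round $t$, write the $C$ candidate labels for $a$ in the next empty row of array $a$. The arm is chosen independently of that round's candidates. So, once unused rows are completed with fresh labels, the arrays have independent uniform entries.

Consider the tuples $z$ such that $h(z)\in\Psi$ and every $z_i$ lies in a used row of array $a(i)$. At most $N$ rows are used in total and each probe has $m/k$ coordinates, so these tuples are available. Let $W$ be the set of pairs $(t,c)$ such that $a_t=a(1)$ and the label of candidate $c$ on that probe is the first coordinate of such a tuple.

The entries of array $a(1)$ are distinct except with probability $(CN)^2/\Lambda=o(1)$. By Lemma 11(ii), $|W|\le qd$ with probability $1-o(1)$. Let $W'=W$ when $|W|\le qd$, and $W'=\emptyset$ otherwise. If $\Psi$ contains a known value, then $(t,b_t)\in W$ for some $t$.

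Given $\Theta$, the set $W'$ is a function of the transcript, and changing $b_t$ changes one record. Hence
$$\Pr[(t,c)\in W'\mid\Theta,b_t=c]\le e\Pr[(t,c)\in W'\mid\Theta]+\delta .$$
Divide by $C$ and sum over $t$ and $c$. The probability that some $(t,b_t)$ lies in $W'$ is at most $eqd/C+N\delta\le0.003+1/n$. □

*Proof of Theorem 5(b).* Algorithm 2 solves the task and is stochastically private. Consider a differentially private algorithm with at most $N$ rounds, and let $\Psi$ consist of the $y$ in its answer. By Lemmas 14 and 15, it succeeds with probability at most $0.51$ for uniform $\omega$. □

#### 4.2.3 Regret Analysis

*Proof of Theorem 4(b).* Take $n=\lceil T^{1/3}\lambda^3\rceil$ and $k=\lfloor n/(4g)\rfloor$ probes. The conditions of Theorem 5 hold, and $N\ge T$.

Add an *answer arm* for every list $((y_1,e_1),\dots,(y_q,e_q))$ with distinct $y_i\in[Y]$ and bits $e_i$. It is *winning* if $e_i=s_{y_i}$ for at least $3q/4$ indices. Winning arms always pay one, and other answer arms always pay zero. Every arm that is not winning has gap at least $1/2$.

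*Stochastic privacy.* Run Algorithm 2 on $q$ consecutive blocks of users. Then commit to the arm formed by the answers, or to a fixed arm if their $y_i$ are not distinct. The runs are independent and a user affects at most one of them. So this algorithm is $(\epsilon,\delta)$-stochastically private.

By Hoeffding's inequality, fewer than $3q/4$ answers are correct with probability at most $e^{-0.045q}\le\delta$. By Lemma 11(i) for uniform labels, two of the $y_i$ coincide with probability at most $10q^2/Y\le\delta$. The regret is therefore at most $R_0=qn+1=O(T^{1/3}\lambda^4)$.

*Differential privacy.* Draw $\omega$ uniformly. Run the algorithm in a modified environment where all answer arms pay zero. The two executions agree up to the first pull of a winning arm, so such a pull is equally likely in both.

In the modified execution, let $\Psi$ consist of the $y_i$ of the first winning arm pulled, if there is one. By Lemma 15, it contains a known value with probability at most $0.01$. By Lemma 14 and Hoeffding's inequality, in any one round the probability of pulling a winning arm with no known $y_i$ is at most $e^{-q/8}$. So a winning arm is ever pulled with probability at most $0.01+Te^{-q/8}\le0.02$. For some $\omega$, the regret is at least $T/3$.

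Finally, multiply all rewards by $R/R_0\le1$. The two regret bounds become $R$ and $RT/(3R_0)=\Omega(RT^{2/3}/\lambda^4)$. □

## 5 PURE PRIVACY

The spot checks of Section 4 can miss a bad instance with small probability, and $\delta$ absorbs this event. We now show that the cubic separation is impossible when $\delta=0$.

### 5.1 Pure Simulation: Algorithm and Analysis

**Theorem 16.** *Let $\mathcal A$ be $(\epsilon,0)$-stochastically private, with any finite number of arms.*

*(a) If $\mathcal A$ has $n$ rounds and $\beta\in(0,1]$, an $(\epsilon,0)$-differentially private algorithm with $O(n^2/\beta)$ rounds emits a string within total variation $\beta$ of $L_\nu$ on every instance $\nu$.*

*(b) If $\mathcal A$ has regret at most $R$ on a class at horizon $T$, where $R\ge1$, an $(\epsilon,0)$-differentially private algorithm has regret $\tilde O(R\sqrt T)$ on that class.*

By Lemma 3(b), the strings of positive probability are the same for all instances. We consider only those strings. The algorithm uses the doubling-and-forgetting schedule familiar from [19].

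**Algorithm 3: Pure Simulation**

Let $W=\lceil256n/\beta\rceil$. Start with the empty string $v$ and a fixed instance $\hat\nu$. Repeat $n+1$ times:

1. Draw a symbol from $L_{\hat\nu}(\cdot\mid v)$ and append it to $v$.
2. If it is an arm $a$ occurring for the $2^i$-th time, with $i\ge0$, pull $a$ for $W2^i$ rounds. Replace $\hat\nu_a$ by the empirical distribution of this new pool.

An arm is pulled at most $2W$ times as often as it occurs in $v$. So at most $2Wn$ rounds are used.

#### 5.1.1 Privacy Analysis

Fixing the emitted string fixes the schedule. A given record then lies in at most one pool, say of size $W2^i$ for arm $a$. While this pool is in use, every string whose likelihood we evaluate contains $a$ at most $2^{i+1}$ times. By Lemma 3(b), changing the record changes each conditional probability by a factor of at most $e^{4\kappa/W}$. Since $\kappa\le2\epsilon$, the total privacy loss is at most $4\kappa(n+1)/W\le\epsilon$.

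#### 5.1.2 Utility and Regret Analysis

**Lemma 17.** *Let $a$ occur $b\ge1$ times in $v$, and fix the other arms' distributions arbitrarily. Write $F(\xi)$ for the probability of the prefix $v$ when arm $a$ has law $\xi$. If $\hat\xi$ is the empirical law of $M\ge b^2$ samples from $\xi$, then*
$$|\mathbb E\ln F(\hat\xi)-\ln F(\xi)|\le16b^2/M .$$

*Proof.* We can write $F(\xi)=\int\phi\,d\xi^{\otimes b}$ with $\phi\ge0$. Thus $F(\hat\xi)$ is an average over $b$ draws from a pool $x_1,\dots,x_M$.

Keeping only draws without repeated indices gives $\mathbb EF(\hat\xi)\ge(1-b^2/(2M))F(\xi)\ge e^{-b^2/M}F(\xi)$. By Lemma 3(b), one sample changes $\ln F(\hat\xi)$ by at most $\kappa b/M$. McDiarmid's bound gives $\mathbb E\ln F(\hat\xi)\ge\ln\mathbb EF(\hat\xi)-\kappa^2b^2/(8M)$. This proves the lower bound.

For the upper bound, group the draws by the set $S$ of indices drawn at least twice, and put $j=|S|$. Draws outside $S$ use distinct indices, so they are independent samples from $\xi$. At least $2j$ draws fall in $S$, each with weight $1/M=(b/M)(1/b)$. The contribution of $S$ to $\mathbb EF(\hat\xi)$ is therefore at most
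$$(b/M)^{2j}\;\mathbb E\int\phi\;d\Big(\xi+\frac1b\sum_{i\in S}\mathbf 1_{x_i}\Big)^{\otimes b},$$
where $\mathbf 1_x$ is a point mass. The measure in parentheses has mass $1+j/b$. After normalization, it is within total variation $j/b$ of $\xi$. By Lemma 3(b), the integral is at most $e^{(1+\kappa)j}F(\xi)$. Summing over the at most $M^j/j!$ sets of each size gives $\mathbb EF(\hat\xi)\le\exp(e^{1+\kappa}b^2/M)F(\xi)$. Now use $e^{1+\kappa}<16$ and Jensen's inequality. □

*Proof of Theorem 16.* (a) Fix a transcript $u$ of $\mathcal A$. Its schedule places the pools in fixed disjoint rounds, so they are independent samples. Let $\hat\nu^t$ be the instance used to draw symbol $t$. Given the data set, the probability of emitting $u$ is
$$L_{\hat\nu^{n+1}}(u)\prod_{t=1}^n\frac{L_{\hat\nu^t}(u_{\le t})}{L_{\hat\nu^{t+1}}(u_{\le t})}.$$
A ratio equals one unless a pool is replaced at step $t$. It also equals one at an arm's first occurrence, since that prefix does not yet depend on the arm's rewards.

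Take expected logarithms. In each remaining ratio, use Lemma 17 to compare both the old pool and the new pool with the true law of the arm. In the leading factor, replace the final pools by the true laws one at a time. A pool of size $W2^i$ enters at most two comparisons, each with error at most $64\cdot2^i/W$. The numbers $2^i$ sum to at most $2n$, so the total error is at most $256n/W\le\beta$. By Jensen's inequality, every $u$ is emitted with probability at least $e^{-\beta}L_\nu(u)$. This proves (a).

(b) Use the race of Section 3.1.3 with $\lambda=2\ln T$, running Algorithm 3 with $\beta=1/4$. Each live run makes the pulls that it needs, plus $n$ estimation pulls per step. Dead runs make none. We can take $n=\Theta(\sqrt{T/K})$.

Fixing all proposals and noisy estimates fixes the schedule. A record then affects one pool or one estimate, so the joint density changes by a factor of at most $e^\epsilon$. This proves privacy.

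On i.i.d. data, the runs can be given independent reward streams in advance. The earlier analysis of the race then applies, and bounds the regret by
$$K(2W+n)(8R+4\lambda+1)+\frac Tn(8R+4\lambda)+2=\tilde O(R\sqrt T).\qquad\square$$

### 5.2 Bernoulli Arms

Let $\epsilon>0$ be arbitrary and let $\mathcal X=\{0,1\}$. For $x\le y$, define
$$d_\epsilon(x,y)=\min_{x\le z\le y}\{\epsilon(z-x)+\mathrm{kl}(z,y)\},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. A family of algorithms, one per horizon, is *consistent* if its regret is $T^{o(1)}$ on every Bernoulli instance. Azize et al. [1] prove the following bound under $(\epsilon,0)$-differential privacy. They also give differentially private algorithms that attain it within any factor greater than one. We show that stochastic privacy already forces it.

**Theorem 18.** *For every consistent family of $(\epsilon,0)$-stochastically private algorithms and every fixed Bernoulli instance with means in $(0,1)$,*
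$$\liminf_{T\to\infty}\frac{\mathsf{Regret}(T)}{\ln T}\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{d_\epsilon(\mu_a,\mu^*)} .$$

*Proof.* Fix a suboptimal arm $a$. Let $\psi(\theta)=1/(1+e^{-\theta})$, and let $L_\theta$ be the transcript law when the mean of $a$ is changed to $\psi(\theta)$. Choose $\theta_0,\theta_1$ with $\psi(\theta_0)=\mu_a$ and $\psi(\theta_1)>\mu^*$. Let $N_a$ and $S_a$ be the number of pulls and the total reward of $a$.

For a possible transcript $u$ with $N_a=b$,
$$L_\theta(u)=(1+e^\theta)^{-b}\sum_sc_se^{\theta s},$$
where the $c_s\ge0$ do not depend on $\theta$. Therefore $\partial_\theta\ln L_\theta(u)=m_u(\theta)-b\psi(\theta)$, where $m_u(\theta)=\mathbb E_\theta[S_a\mid u]$.

We bound $m_u$ in two ways. It is nondecreasing, because its derivative is a conditional variance. Also, by stochastic privacy and Bayes' rule, each of the $b$ rewards has conditional odds at least $e^{\theta-\epsilon}$ of being one. Put $\zeta(u)=|m_u(\theta_0)-b\mu_a|$. For $\theta\ge\theta_0$ we obtain
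$$m_u(\theta)\ge b\,z(\theta)-\zeta(u),\qquad z(\theta)=\max\{\mu_a,\psi(\theta-\epsilon)\}.$$
The point $z(\theta)$ attains the minimum in $d_\epsilon(\mu_a,\psi(\theta))$, and the derivative of this minimum in $\theta$ is $\psi(\theta)-z(\theta)$. Writing $D=d_\epsilon(\mu_a,\psi(\theta_1))$ and integrating,
$$\ln\frac{L_{\theta_1}(u)}{L_{\theta_0}(u)}\ge-bD-(\theta_1-\theta_0)\zeta(u). \tag{4}$$

Fix $\eta\in(0,1)$. Let $b_0=\lfloor(1-\eta)\ln T/D\rfloor$ and $E=\{N_a\le b_0\}$. Under $\theta_0$, the centered reward sum stopped after $b_0$ pulls of $a$ has second moment at most $b_0$. Hence
$$\mathbb E_{\theta_0}[\zeta\mathbf 1_E]\le\mathbb E_{\theta_0}[|S_a-\mu_aN_a|\mathbf 1_E]\le\sqrt{b_0}.$$
Summing (4), in exponentiated form, over the $u\in E$ with $\zeta(u)\le b_0^{2/3}$ gives
$$L_{\theta_1}(E)\ge T^{-1+\eta-o(1)}\big(L_{\theta_0}(E)-b_0^{-1/6}\big).$$
Under $\theta_1$, arm $a$ is uniquely optimal, so consistency gives $L_{\theta_1}(E)\le T^{-1+o(1)}$. Thus $L_{\theta_0}(E)\to0$, and $\liminf\mathbb E_{\theta_0}N_a/\ln T\ge(1-\eta)/D$. Let $\eta\to0$ and $\psi(\theta_1)\downarrow\mu^*$, multiply by $\Delta_a$, and sum over the arms. □
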